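# Sharp rank and eigenvalue bounds for Gaussian kernels under the manifold assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian kernel on a $d$-dimensional manifold in $\mathbb R^D$. Its rank at accuracy $\varepsilon$ is at most of order $\log^D(1/\varepsilon)$, and it has been hypothesized that $D$ can be replaced by $d$. We show that this fails for almost every smooth manifold: the rank is asymptotically that of a $D$-dimensional ball, including the leading constant. For almost every manifold of Gevrey order $s$, we determine the rank and the number of eigenvalues above $\varepsilon$ up to constant factors. The exponent of the logarithm is $\min\{sd,D\}$, so it equals $d$ only in the analytic case. We deduce the exact orders of the information gain and of the minimax regression risk, and lower bounds for kernel bandits and Gaussian mixtures.

## 1. Introduction

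The Gaussian kernel
$$K(x,y)=\exp\left\{-\frac{\|x-y\|^2}{2\sigma^2}\right\},\qquad x,y\in\mathbb R^D,$$
underlies much of kernel regression, Bayesian optimization and computational optimal transport. Let the data follow a law $\mu$ on a compact set $\mathcal X$. The statistical cost of these methods is governed by the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of the operator
$$\mathcal Tf=\int K(\cdot,y)f(y)\,\mathrm d\mu(y)$$
on $L^2(\mu)$, that is, by $\mathsf N(\varepsilon)=\#\{j:\lambda_j>\varepsilon\}$. Their computational cost is governed by the *$\varepsilon$-rank* $\mathsf R(\varepsilon)$. This is the least $r$ for which there are bounded Borel functions $a_i,b_i$ with
$$\sup_{x,y\in\mathcal X}\Big|K(x,y)-\sum_{i=1}^r a_i(x)b_i(y)\Big|\le\varepsilon .$$
The error kernel has operator norm at most $\varepsilon$, so $\mathsf N(\varepsilon)\le\mathsf R(\varepsilon)$.

Polynomial expansions give $\mathsf R(\varepsilon)=O(\log^D(1/\varepsilon))$ on every compact set (Greengard and Strain, 1991). The exponent $D$ reappears in bounds on eigenvalues (Belkin, 2018), on information gain (Srinivas et al., 2010; Vakili et al., 2021) and on the risk of mixture estimation (Saha and Guntuboyina, 2020).

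Real data are often thought to lie on a manifold of dimension $d\ll D$. Altschuler and Parrilo (2023) state the hypothesis that the ambient dimension in such rates can then be replaced by the intrinsic one. The available results leave this open for smooth manifolds.

- Altschuler et al. (2019) obtain the exponent $5d/2$. They impose a growth condition on the derivatives of all orders of an atlas, which forces the manifold to be analytic.
- Altschuler and Parrilo (2023) obtain the exponent $d$ for algebraic varieties. Their proof uses exact linear relations between monomials, which a general manifold does not have.
- Learning rates with shrinking bandwidth (Hamm and Steinwart, 2021; Lei et al., 2026) and guarantees for random features (Dutta and Dutta, 2026) do adapt to $d$. They concern polynomial factors and do not determine the exponent of $\log(1/\varepsilon)$.

Complex analysis gives a reason for doubt. Diederich and Fornæss (1982) built a smooth curve in $\mathbb C^2$ that is not pluripolar, so holomorphic functions cannot be too small on it. Coman et al. (2005) excluded such examples under stronger regularity. Eroshkin (2009) bounded the entropy of holomorphic functions on a Gevrey manifold of order $s$ in terms of $sd$, and deduced pluripolarity when $sd<D$. We are not aware of a published proof of a matching lower bound, or of a result that determines the spectrum for typical manifolds.

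**Our contribution.** Write $L=\log(1/\varepsilon)$.

- For almost every $C^\infty$ manifold of any dimension $1\le d<D$, we prove that
$$\mathsf N(\varepsilon)\sim\mathsf R(\varepsilon)\sim\frac1{D!}\Big(\frac L{\log L}\Big)^D .$$
A full-dimensional ball has the same $\varepsilon$-rank to first order.
- For almost every manifold of Gevrey order $s\ge1$, both quantities have the exact order $\min\{L^{sd},(L/\log L)^D\}$. The upper bound holds for every such manifold. In particular, the hypothesis is true for all analytic manifolds.
- We derive the consequences for information gain, regression, bandit optimization and density estimation.

**Notation.** Multi-indices are set in bold, with the usual meaning of $|\mathbf k|$, $\mathbf k!$, $x^{\mathbf k}$ and $\partial^{\mathbf k}$. The Euclidean norm is $\|\cdot\|$ and the imaginary unit is $\mathrm i$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants, and $a\sim b$ means $a/b\to1$. All such relations are meant for small $\varepsilon$ or large integer arguments. Constants may depend on the manifold, the measure, the kernel, $s$, $d$ and $D$.

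**Paper structure.** Section 2 fixes the definitions, Section 3 states the results, and Section 4 discusses their scope. Section 5 outlines the two main arguments. The appendices contain the full proofs.

## 2. Preliminaries and notations

**Reproducing kernel Hilbert space.** The space $\mathcal H$ of $K$ has the orthonormal basis
$$\Phi_{\mathbf c}(x)=\frac{x^{\mathbf c}}{\sigma^{|\mathbf c|}\sqrt{\mathbf c!}}\,e^{-\|x\|^2/(2\sigma^2)},\qquad \mathbf c\in\mathbb Z_+^D \tag{1}$$
(Steinwart et al., 2006), and $\|f\|_\infty\le\|f\|_{\mathcal H}$. For $\lambda_j>0$, the $L^2(\mu)$-orthonormal eigenfunctions $\varphi_j$ of $\mathcal T$ have versions in $\mathcal H$ such that the functions $\sqrt{\lambda_j}\varphi_j$ are orthonormal in $\mathcal H$. The Courant–Fischer formula reads
$$\lambda_j=\max_{V\subset\mathcal H,\ \dim V=j}\ \min_{f\in V\setminus\{0\}}\frac{\|f\|^2_{L^2(\mu)}}{\|f\|_{\mathcal H}^2}. \tag{2}$$
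It holds over both real and complex scalars.

**Smoothness classes.** Let $\Omega$ be either $[0,1]^d$ or a compact $d$-dimensional real-analytic submanifold of a Euclidean space, without boundary. Every closed smooth manifold is diffeomorphic to such an $\Omega$. Fix finitely many analytic charts $\psi_j:[0,1]^d\to\Omega$ that cover $\Omega$ and extend analytically beyond the cube.

For $1\le s<\infty$, the *Gevrey class* $G^s$ is the vector space of maps $g:\Omega\to\mathbb R^D$ such that, for some $H\ge1$,
$$\sup_{u\in[0,1]^d}\|\partial^{\mathbf k}(g\circ\psi_j)(u)\|\le H^{|\mathbf k|+1}(\mathbf k!)^s\qquad\text{for all }j\text{ and }\mathbf k. \tag{3}$$
Thus $G^1$ consists of the analytic maps. We set $G^\infty=C^\infty(\Omega,\mathbb R^D)$.

**Almost every map.** A property holds for *almost every* element of a vector space $\mathcal G$ if there is one direction $h\in\mathcal G$ such that, for every $g_0\in\mathcal G$, it holds at $g_0+th$ for Lebesgue-almost every $t\in\mathbb R$. This is prevalence with a one-dimensional probe (Hunt et al., 1992).

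## 3. Main results

We describe the data by a parametrization.

**Assumption 3.1.** *Let $1\le d<D$ and $s\in[1,\infty]$. Let $U$ have a positive continuous density on $\Omega$. For some $g\in G^s$, we have $\mathcal X=g(\Omega)$, and $\mu$ is the law of $g(U)$.*

If $g$ is an embedding, then $\mathcal X$ is a submanifold and $\mu$ is comparable to its volume measure. Self-intersections and singular points are also allowed. All rates are expressed through
$$\Psi_s(L)=\begin{cases}L^{sd},& sd<D,\\ (L/\log L)^D,& sd\ge D.\end{cases}$$

### 3.1. Kernel approximation

**Theorem 3.2.** *Under Assumption 3.1, one can write $K=K'+K''$ on $\mathcal X\times\mathcal X$, where $K'$ and $K''$ are continuous positive semidefinite kernels with*
$$\sup_{x\in\mathcal X}K''(x,x)\le\varepsilon\qquad\text{and}\qquad\operatorname{rank}K'\lesssim\Psi_s(L).$$
*On an arbitrary compact set, such a decomposition exists with $\operatorname{rank}K'\le(1+o(1))(L/\log L)^D/D!$. In both cases, $\mathsf N(\varepsilon)\le\mathsf R(\varepsilon)\le\operatorname{rank}K'$.*

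The proof is in Appendix A. For $s=1$, the theorem lowers the exponent $5d/2$ of Altschuler et al. (2019) to $d$. The exponent $sd$ is the kernel counterpart of the entropy bound of Eroshkin (2009), and the second claim is the classical Taylor bound. Our main result is that both are attained.

### 3.2. Eigenvalue lower bounds

**Theorem 3.3.** *For every $s\in[1,\infty]$ there is $h\in G^s$ with the following property. Let $g_0:\Omega\to\mathbb R^D$ be any continuous map. Then, for almost every $t\in\mathbb R$ and every $\sigma>0$, the law $\mu$ of $(g_0+th)(U)$ satisfies*
$$\mathsf N(\varepsilon)\gtrsim\Psi_s(L).$$
*If $sd>D$, then moreover $\mathsf N(\varepsilon)\ge(1-o(1))(L/\log L)^D/D!$.*

The proof is outlined in Section 5.2 and given in Appendix B. Together, the two theorems determine the typical spectrum.

**Corollary 3.4.** *For almost every $g\in G^s$ and every $\sigma>0$,*
$$\mathsf N(\varepsilon)\asymp\mathsf R(\varepsilon)\asymp\Psi_s(L),\qquad \log\frac1{\lambda_j}\asymp\begin{cases}j^{1/(sd)},&sd<D,\\ j^{1/D}\log j,&sd\ge D.\end{cases}$$
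*If $sd>D$, then $\mathsf N(\varepsilon)\sim\mathsf R(\varepsilon)\sim(L/\log L)^D/D!$, and every ball containing $\mathcal X$ has $\varepsilon$-rank $(1+o(1))\mathsf R(\varepsilon)$. These last conclusions also hold for almost every $g\in C^k(\Omega,\mathbb R^D)$, for each $k\ge0$.*

If $g_0$ is a smooth embedding, so is $g_0+th$ for small $t$, and it tends to $g_0$ with all derivatives as $t\to0$. Hence no bound on volume, curvature, reach or finitely many derivatives can lower the exponent $D$. For example, a circle has $\varepsilon$-rank $O(L/\log L)$, while smooth curves arbitrarily close to it have the rank of a $D$-dimensional ball.

The same exponent arises for other analytic kernels.

**Corollary 3.5.** *Replace $K$ by $\int\cos\langle\omega,x-y\rangle\,\varrho(\omega)\,\mathrm d\omega$. Suppose that, for some $a>0$,*
$$\varrho(\omega)\ge a e^{-\|\omega\|^2/a}\quad\text{for all }\omega\qquad\text{and}\qquad\int e^{a\|\omega\|}\varrho(\omega)\,\mathrm d\omega<\infty .$$
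*Then $\Psi_s(L)\lesssim\mathsf N(\varepsilon)\le\mathsf R(\varepsilon)\lesssim L^{\min\{sd,D\}}$ for almost every $g\in G^s$.*

This covers the Cauchy and inverse multiquadric kernels, which are Gamma mixtures of Gaussian kernels. Both corollaries are proved in Appendix C.

### 3.3. Learning rates

We return to the Gaussian kernel. Below, $\xi_i$ are independent standard normal variables, independent of everything else.

**Theorem 3.6.** *For almost every $g\in G^s$ and every $\sigma>0$, the following hold.*

*(i) The maximal information gain satisfies*
$$\gamma_n:=\max_{x_1,\dots,x_n\in\mathcal X}\tfrac12\log\det\big(I+[K(x_i,x_j)]_{i,j}\big)\asymp\Psi_s(\log n)\log n .$$

*(ii) Given $n$ independent pairs $(X_i,f(X_i)+\xi_i)$ with $X_i\sim\mu$,*
$$\inf_{\hat f}\sup_{\|f\|_{\mathcal H}\le1}\mathbb E\|\hat f-f\|^2_{L^2(\mu)}\asymp\frac{\Psi_s(\log n)}n .$$

*(iii) Every algorithm that sequentially picks $x_i\in\mathcal X$ and observes $f(x_i)+\xi_i$ has*
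$$\sup_{\|f\|_{\mathcal H}\le1}\mathbb E\sum_{i=1}^n\Big(\max_{\mathcal X}f-f(x_i)\Big)\gtrsim\sqrt{n\,\Psi_s(\log n)} .$$

*(iv) Consider the laws $\mu'*\mathcal N(0,\sigma^2I_D/2)$, where $\mu'$ is a probability measure with $1/2\le\mathrm d\mu'/\mathrm d\mu\le3/2$. Their minimax squared Hellinger risk from $n$ samples is $\gtrsim\Psi_s(\log n)/n$.*

The proof is in Appendix D. In (ii)–(iv) the learner knows $\mathcal X$ and $\mu$, so the lower bounds do not come from estimating the manifold.

For a typical smooth curve, (i) gives $\gamma_n\asymp(\log n)^{D+1}/(\log\log n)^D$. Thus the exponent $D+1$ of Srinivas et al. (2010) cannot be lowered even when $d=1$. On the same curve, (iii) gives regret at least of order $\sqrt n(\log n/\log\log n)^{D/2}$. For comparison, Scarlett et al. (2017) proved the lower bound $\sqrt n(\log n)^{D/4}$ on the whole cube. Finally, (iv) shows that placing the means on this curve saves at most a factor $(\log n)^{1+o(1)}$ over the general bound $(\log n)^{D+1}/n$ of Saha and Guntuboyina (2020).

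## 4. A note on the scope of the results

The words "almost every" cannot be dropped. On a $d$-dimensional algebraic variety, polynomials of degree less than $m$ span only $O(m^d)$ dimensions. The Taylor bound then gives $\mathsf R(\varepsilon)\lesssim(L/\log L)^d$. Varieties are therefore exceptional even among analytic manifolds, whose typical rank has order $L^d$.

Our statements are asymptotic, with the manifold and the bandwidth fixed. We do not estimate the accuracy at which the asymptotic regime begins. Bounds that are uniform in $\sigma$ and $D$ would require further work, as would the exact order in Corollary 3.5 when $sd\ge D$.

## 5. Proof sketches of main results

### 5.1. Proof sketch of Theorem 3.2

**Step 1: piecewise polynomial parametrization.** On cells of side about $L^{1-s}$, we replace $g$ by its Taylor polynomial of degree about $L$. Yakovlev and Puchkin (2025) make this replacement inside a Gaussian, at a fixed degree, to approximate score functions.

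**Step 2: analytic continuation.** Each Taylor polynomial stays bounded on a complex neighborhood of its cell. Its composition with the feature map therefore needs only $O(L^d)$ terms. There are $O(L^{(s-1)d})$ cells.

### 5.2. Proof sketch of Theorem 3.3

**Step 1: from polynomials to a determinant.** By (1) and (2), it suffices to show that most polynomials of degree less than $m$ are not too small on the manifold. We do this by bounding a minor of the matrix of Fourier coefficients of the monomials from below.

**Step 2: trading normal degree for tangential frequency.** Split the coordinates as $(x,y)\in\mathbb C^d\times\mathbb C^{D-d}$. To leading order in $z$, a substitution $y_l\mapsto y_l+zx_i^M$ turns one set of monomials into another of the same size. A suitable $M$ halves the range of the exponent of $y_l$ and doubles that of $x_i$. After $O(\log m)$ substitutions no $y$ remains, and we know a leading term of the minor.

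**Step 3: the price of smoothness.** Gevrey regularity allows $|z|\approx\exp(-M^{1/s})$. In round $j$, the normal degree is about $m2^{-j}$ and $M\approx2^{jD/d}$. The total loss per monomial, on the logarithmic scale, is
$$m\sum_{j\le\log_2m}2^{\,j(D/(sd)-1)} .$$
This sum produces the transition at $sd=D$.

**Step 4: an arbitrary base map.** For $g_0+th$, the minor is a polynomial in $t$ whose leading coefficient does not involve $g_0$. Such a polynomial is rarely small.

## Appendix A. Proof of Theorem 3.2

**Step 1: reduction to subspaces.** Let $\Phi=(\Phi_{\mathbf c})_{\mathbf c}:\mathbb R^D\to\ell^2$, so that $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$. Suppose that $\Phi(\mathcal X)$ lies within distance $\sqrt\varepsilon$ of a subspace of dimension $r$, with orthogonal projector $P$. Put
$$K'(x,y)=\langle P\Phi(x),P\Phi(y)\rangle,\qquad K''=K-K'.$$
Both kernels are continuous and positive semidefinite. Moreover, $\operatorname{rank}K'\le r$ and $K''(x,x)\le\varepsilon$. By Cauchy–Schwarz, $|K''(x,y)|\le\varepsilon$, so $\mathsf R(\varepsilon)\le\operatorname{rank}K'$.

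**Step 2: the ambient bound.** Keep the $\binom{m-1+D}D$ coordinates with $|\mathbf c|<m$. With $u=\|x\|^2/\sigma^2$, we get
$$K''(x,x)=e^{-u}\sum_{j\ge m}\frac{u^j}{j!}\le\frac{u^m}{m!}.$$
On a compact set, Stirling's formula makes this at most $\varepsilon$ for some $m\sim L/\log L$. This proves the second claim, and also the first when $sd\ge D$.

**Step 3: the Gevrey bound.** We use the following lemma, proved in Appendix A.1.

**Lemma A.1.** *Let $\Phi$ map $\mathbb R^D$ into a real Hilbert space. Suppose that it extends to a bounded holomorphic map from $\{z\in\mathbb C^D:\|\operatorname{Im}z\|<\kappa\}$ into the complexified space, for some $\kappa>0$. Let $d\ge1$, $s<\infty$ and $g\in G^s$. Then, for every integer $q\ge1$, the set $\Phi(g(\Omega))$ lies within distance $C2^{-q}$ of a subspace of dimension at most $Cq^{sd}$, where $C$ does not depend on $q$.*

Replacing $\|x\|^2$ by $\sum_jz_j^2$ in (1) gives an entire extension with $\|\Phi(z)\|^2=\exp(2\|\operatorname{Im}z\|^2/\sigma^2)$. Lemma A.1 with $q\asymp L$ and Step 1 finish the proof. ∎

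### A.1. Proof of Lemma A.1

It suffices to treat one chart, so let $g$ satisfy (3) on $[0,1]^d$. Split the cube into equal cells of side $\ell\asymp q^{1-s}$, where $\ell$ is small enough that
$$\vartheta:=4\ell dH(q+1)^{s-1}\le\min\{1/2,\ \kappa/(4H)\}.$$
Fix a cell, one of its corners $u_0$, and the Taylor polynomial $g^\circ$ of $g$ at $u_0$ of degree $q$.

There are at most $d^j$ multi-indices of order $j$, and $\mathbf k!\le(q+1)^{|\mathbf k|}$ when $|\mathbf k|\le q+1$. Taylor's formula therefore gives
$$\|g-g^\circ\|\le H(\vartheta/4)^{q+1}\le H2^{-q}\quad\text{on the cell}.$$
By Cauchy's estimate, $\Phi$ is Lipschitz on $\mathbb R^D$. Hence $\|\Phi\circ g-\Phi\circ g^\circ\|\lesssim2^{-q}$ on the cell.

For $z\in\mathbb C^d$ with $\|z-u_0\|_\infty\le4\ell$, the same counting gives
$$\|g^\circ(z)-g(u_0)\|\le H\sum_{j=1}^q\vartheta^j\le\kappa/2 .$$
Thus $\Phi\circ g^\circ$ is holomorphic near this polydisc and bounded on it by $B=\sup\|\Phi\|$. Its Taylor coefficients $v_{\mathbf k}$ at $u_0$ are real vectors with $\|v_{\mathbf k}\|\le B(4\ell)^{-|\mathbf k|}$. On the cell, its distance from $\operatorname{span}\{v_{\mathbf k}:|\mathbf k|\le q\}$ is at most
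$$B\sum_{|\mathbf k|>q}4^{-|\mathbf k|}\le B\,2^{d-q}.$$
The sum of these spans over all cells has dimension at most $\ell^{-d}(q+1)^d\lesssim q^{sd}$. ∎

## Appendix B. Proof of Theorem 3.3

The case $s=\infty$ follows from any finite $s>D/d$, so assume $s<\infty$. Put $\bar d=D-d$ and
$$\theta(m)=\begin{cases}m^{D/(sd)},&sd<D,\\ m\log m,&sd=D,\\ m\log\log m,&sd>D.\end{cases}$$

**Step 1: a lacunary map.** For $\tau=0,1,2,\dots$, define
$$i_\tau=1+(\tau\bmod d),\qquad l_\tau=1+(\tau\bmod\bar d),\qquad M_\tau=2^{1+\lfloor\tau/d\rfloor+\lfloor\tau/\bar d\rfloor},\qquad\rho_\tau=\exp(-M_\tau^{1/s}).$$
Given numbers $z_\tau\in[0,\rho_\tau]$, let
$$f_l(x)=\sum_{\tau:\,l_\tau=l}z_\tau\,x_{i_\tau}^{M_\tau},\qquad 1\le l\le\bar d .$$
These series converge absolutely on the closed unit polydisc. Define $\Gamma:\mathbb R^d\to\mathbb C^D$ by
$$\Gamma(v)=(x,f(x)),\qquad x=(e^{\mathrm iv_1},\dots,e^{\mathrm iv_d}).$$

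**Step 2: a minor with a known leading term.** For an integer $m\ge2$, put
$$S=\{\mathbf c\in\mathbb Z_+^D:|\mathbf c|<m\},\qquad r=|S|\in[m^D/D!,\ m^D],\qquad T=\bar d\,\lceil\log_2m\rceil .$$
For a set $S'\subset\mathbb Z_+^d$ of size $r$ and a continuous map $G:[0,2\pi]^d\to\mathbb C^D$, define
$$Z_m[G]=\Big[(2\pi)^{-d}\int_{[0,2\pi]^d}G(v)^{\mathbf c}e^{-\mathrm i\langle\mathbf k,v\rangle}\,\mathrm dv\Big]_{\mathbf k\in S',\,\mathbf c\in S},\qquad\Delta_m[G]=\det Z_m[G].$$
We always take $S'$ from the next lemma, which is proved in Appendix B.1.

**Lemma B.1.** *There are a set $S'$, integers $0\le E_\tau\le rm2^{-\lfloor\tau/\bar d\rfloor}$ and polynomials $Q_\tau(z_\tau,\dots,z_{T-1})$ such that:*

1. *$\Delta_m[\Gamma]=\pm Q_0$ for all choices of $(z_\tau)$, and $Q_T=1$;*
2. *for $0\le\tau<T$, the polynomial $Q_\tau$ has degree at most $E_\tau$ in $z_\tau$, and the coefficient of $z_\tau^{E_\tau}$ is a nonzero integer multiple of $Q_{\tau+1}$.*

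**Step 3: choice of the coefficients.** We need a weak form of Cartan's lemma, proved in Appendix B.2.

**Lemma B.2.** *Let $P$ be a complex polynomial of degree at most $E$, let $a$ be its coefficient of degree $E$, and let $0<\eta\le1$.*

1. *If $\zeta$ is uniform on a real interval of length $\rho$, then $|P(\zeta)|\ge|a|(\eta\rho)^E$ with probability at least $1-3\sqrt\eta$.*
2. *If $\zeta$ is uniform on $[0,1]$, then $|P(\zeta)|\ge\eta^E|P(\mathrm i)|$ with probability at least $1-5\sqrt\eta$.*

Draw $z_\tau$ uniformly from $[0,\rho_\tau]$ and $w$ uniformly from $[0,1]$, all independently. Define the real map
$$F=\operatorname{Re}\Gamma+w\operatorname{Im}\Gamma .$$
From now on $m$ runs through the sequence $m_k=\lceil e^{\sqrt k}\rceil$, and $\eta=k^{-4}$. Note that $m_{k+1}/m_k\to1$, $T\lesssim\sqrt k$ and $\log(1/\eta)\le8\log\log m$.

For each $\tau<T$, condition on $z_{\tau+1},z_{\tau+2},\dots$ and apply Lemmas B.1(2) and B.2(1). Outside an event of probability $3\sqrt\eta$,
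$$|Q_\tau|\ge(\eta\rho_\tau)^{E_\tau}|Q_{\tau+1}| .$$
Given $\Gamma$, the determinant $\Delta_m[F]$ is a polynomial in $w$ of degree at most $rm$, and its value at $w=\mathrm i$ is $\Delta_m[\Gamma]$. By Lemma B.2(2), outside an event of probability $5\sqrt\eta$,
$$|\Delta_m[F]|\ge\eta^{rm}|\Delta_m[\Gamma]| .$$
The total failure probability $(3T+5)k^{-2}$ is summable in $k$. By the Borel–Cantelli lemma, we can fix $(z_\tau)$ and $w$ so that all these inequalities hold for all large $k$. Since $\sum_\tau E_\tau\le2\bar d\,rm$, multiplying them gives
$$-\log|\Delta_m[F]|\le(2\bar d+1)\,rm\log(1/\eta)+\sum_{\tau<T}E_\tau M_\tau^{1/s}.$$
The identity $1/d+1/\bar d=D/(d\bar d)$ yields
$$\sum_{\tau<T}E_\tau M_\tau^{1/s}\le4rm\sum_{\tau<T}2^{(\tau/\bar d)(D/(sd)-1)}.$$
The last sum is $O(m^{D/(sd)-1})$ if $sd<D$, $O(\log m)$ if $sd=D$, and $O(1)$ if $sd>D$. Hence
$$|\Delta_m[F]|\ge e^{-Cr\theta(m)}\qquad\text{for all large }k. \tag{4}$$

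**Step 4: the direction $h$.** Near an interior point of $\Omega$, the orthogonal projection onto the tangent space is a diffeomorphism. After a dilation and a shift, we obtain an affine map $\Pi$ into $\mathbb R^d$ that sends a compact piece $\Omega_0\subset\Omega$ diffeomorphically onto $[0,2\pi]^d$. Let $\psi:[0,2\pi]^d\to\Omega_0$ be its inverse, and set $h=F\circ\Pi$ on all of $\Omega$. Appendix B.3 verifies its regularity.

**Lemma B.3.** *The map $h$ belongs to $G^s$.*

**Step 5: an arbitrary base map.** Fix a continuous $g_0$, and let
$$G_t=(g_0+th)\circ\psi=g_0\circ\psi+tF .$$
Column $\mathbf c$ of $Z_m[G_t]$ is a polynomial in $t$ of degree at most $|\mathbf c|$. Its coefficient of degree $|\mathbf c|$ is column $\mathbf c$ of $Z_m[F]$. So $\Delta_m[G_t]$ has degree at most $E=\sum_{\mathbf c\in S}|\mathbf c|\le rm$, and its coefficient of degree $E$ is $\Delta_m[F]$.

Apply Lemma B.2(1) and the Borel–Cantelli lemma on each interval $[j,j+1]$, $j\in\mathbb Z$. Together with (4), this shows that for almost every $t$ and all large $k$,
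$$|\Delta_m[G_t]|\ge\eta^{rm}|\Delta_m[F]|\ge e^{-Cr\theta(m)}. \tag{5}$$
Fix such a $t$. The bandwidth has played no role so far.

**Step 6: from the determinant to eigenvalues.** Let $\varsigma_1\ge\dots\ge\varsigma_r$ be the singular values of $Z_m[G_t]$. With $R=\max\{1,\sup\|G_t\|\}$, we have $\varsigma_1\le rR^m\le e^{Cm}$.

Fix $\delta\in(0,1/2]$ and let $j=\lfloor(1-\delta)r\rfloor$. If $\varsigma_j\le1$, then
$$|\Delta_m[G_t]|\le e^{Cmr}\varsigma_j^{\,r-j+1}\le e^{Cmr}\varsigma_j^{\,\delta r}.$$
By (5), $\varsigma_j\ge e^{-C\theta(m)/\delta}$. This bound is trivial if $\varsigma_j>1$.

Hence there is a $j$-dimensional subspace of vectors $a\in\mathbb C^S$ on which $\|Z_m[G_t]a\|\ge e^{-C\theta(m)/\delta}\|a\|$. For such $a$, put
$$P_a(x)=\sum_{\mathbf c\in S}a_{\mathbf c}x^{\mathbf c},\qquad u_a(x)=e^{-\|x\|^2/(2\sigma^2)}P_a(x).$$
The Gaussian factor is bounded below on $\mathcal X$, and the law of $U$ dominates a multiple of the image of Lebesgue measure under $\psi$. Bessel's inequality therefore gives
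$$\|u_a\|^2_{L^2(\mu)}\gtrsim(2\pi)^{-d}\int_{[0,2\pi]^d}|P_a(G_t(v))|^2\,\mathrm dv\ge\|Z_m[G_t]a\|^2 .$$
On the other hand, by (1),
$$\|u_a\|^2_{\mathcal H}=\sum_{\mathbf c\in S}|a_{\mathbf c}|^2\sigma^{2|\mathbf c|}\mathbf c!\le e^{m\log m+Cm}\|a\|^2 .$$
Formula (2) now yields, with $C$ independent of $k$ and $\delta$,
$$\lambda_{\lfloor(1-\delta)r\rfloor}\ge\exp\{-m\log m-C\theta(m)/\delta\}.$$

Given $L$, take the largest $m=m_k$ with $m\log m+C\theta(m)/\delta<L$. Then $\mathsf N(\varepsilon)\ge\lfloor(1-\delta)m^D/D!\rfloor$. Since $m_{k+1}/m_k\to1$, we have
$$m\asymp L^{sd/D}\ \text{ if }sd<D,\qquad m\asymp\frac L{\log L}\ \text{ if }sd=D,\qquad m\sim\frac L{\log L}\ \text{ if }sd>D .$$
The choice $\delta=1/2$ proves the first claim. Letting $L\to\infty$ and then $\delta\to0$ proves the second. ∎

### B.1. Proof of Lemma B.1

The proof uses a compression of the kind familiar from algebraic shifting (Kalai, 2002). Identify $S_0=S$ with a set of monomials in $x_1,\dots,x_d,y_1,\dots,y_{\bar d}$. We construct sets $S_1,\dots,S_T$, each consisting of $r$ monomials.

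**Step 1: compression.** At stage $\tau$, write $i=i_\tau$, $l=l_\tau$ and $M=M_\tau$. All monomials split into disjoint *chains*
$$\mathsf m_b=\mathsf u\,x_i^{\kappa-Mb}y_l^b,\qquad b=0,1,\dots,\lfloor\kappa/M\rfloor,$$
where $\kappa\in\mathbb Z_+$ and $\mathsf u$ is a monomial in the other variables. If $S_\tau$ meets a chain in $\mathsf m_{b_1},\dots,\mathsf m_{b_q}$ with $b_1<\dots<b_q$, replace these by $\mathsf m_0,\dots,\mathsf m_{q-1}$. Doing so on every chain defines $S_{\tau+1}$. Let $E_\tau$ be the total decrease of the exponents of $y_l$.

**Step 2: an invariant.** Give every variable the initial weight $1$. At stage $\tau$, halve the weight of $x_i$ and double that of $y_l$. Just before stage $\tau$, these two weights are
$$\alpha=2^{-\lfloor\tau/d\rfloor}\quad\text{and}\quad\beta=2^{\lfloor\tau/\bar d\rfloor},\qquad\text{so that}\quad\alpha M=2\beta .$$
We claim that every monomial in $S_\tau$ has weighted degree less than $m$, for the weights in force just before stage $\tau$. This is clear for $\tau=0$.

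Assume the claim for $\tau$, and consider a chain that meets $S_\tau$. Let $w_0$ be the weighted degree of $\mathsf u$. The old weighted degree of $\mathsf m_b$ is $w_0+\alpha\kappa-\beta b$, and the new one is $w_0+\alpha\kappa/2+\beta b$. For $b\le q-1$ we have $b\le b_q-b_1\le\kappa/M-b_1$. Hence
$$w_0+\alpha\kappa/2+\beta b\le w_0+\alpha\kappa-\beta b_1<m,$$
where the last inequality holds because $\mathsf m_{b_1}\in S_\tau$. This proves the claim.

In particular, the exponent of $y_l$ is less than $m/\beta$ throughout $S_\tau$, which gives $E_\tau\le rm2^{-\lfloor\tau/\bar d\rfloor}$. After $T$ stages, each $y_l$ has weight $2^{\lceil\log_2m\rceil}\ge m$. So $S_T$ consists of monomials in $x$ alone. Let $S'$ be the set of their exponents.

**Step 3: leading terms.** Let $\mathcal U_\tau$ be the substitution $y_l\mapsto y_l+z_\tau x_i^M$. It is a linear operator on polynomials in $(x,y)$, and we extend it to exterior powers. It preserves the span of each chain:
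$$\mathcal U_\tau\mathsf m_b=\sum_{j\le b}\binom bjz_\tau^{\,b-j}\mathsf m_j .$$
Therefore
$$\mathcal U_\tau(\mathsf m_{b_1}\wedge\dots\wedge\mathsf m_{b_q})=\sum_{j_1<\dots<j_q}\det\Big[\binom{b_\nu}{j_{\nu'}}\Big]_{\nu,\nu'}\,z_\tau^{\sum_\nu b_\nu-\sum_\nu j_\nu}\ \mathsf m_{j_1}\wedge\dots\wedge\mathsf m_{j_q},$$
where terms with zero determinant are omitted. The highest power of $z_\tau$ occurs only for $(j_1,\dots,j_q)=(0,\dots,q-1)$. Its coefficient is an integer, and by Vandermonde's formula it equals
$$\frac{\prod_{\nu<\nu'}(b_{\nu'}-b_\nu)}{0!\,1!\cdots(q-1)!}\ne0 .$$
Let $W_\tau$ be the wedge product of the monomials of $S_\tau$, in any fixed order. Multiplying over the chains, we get
$$\mathcal U_\tau W_\tau=c_\tau z_\tau^{E_\tau}W_{\tau+1}+(\text{lower powers of }z_\tau),\qquad c_\tau\in\mathbb Z\setminus\{0\}. \tag{6}$$
Define $Q_\tau$ as the coefficient of $W_T$ in $\mathcal U_{T-1}\cdots\mathcal U_\tau W_\tau$, expanded in wedge products of monomials. Then $Q_T=1$. The operators $\mathcal U_{\tau+1},\dots,\mathcal U_{T-1}$ do not involve $z_\tau$, so (6) gives claim 2.

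**Step 4: identification of $Q_0$.** Let $f^{(T)}$ be the part of $f$ with $\tau<T$. The product $\mathcal U_{T-1}\cdots\mathcal U_0$ is the substitution $y\mapsto y+f^{(T)}(x)$. Since $S_T$ contains no $y$, the polynomial $\pm Q_0$ is the determinant of the coefficients of $x^{\mathbf k}$, $\mathbf k\in S'$, in the polynomials $(x,f^{(T)}(x))^{\mathbf c}$, $\mathbf c\in S$.

For $\tau\ge T$, the weight of $x_{i_\tau}$ after $T$ stages is at least $2^{-\lfloor\tau/d\rfloor}$. So $x_{i_\tau}^{M_\tau}$ has weighted degree at least $2^{1+\lfloor\tau/\bar d\rfloor}>m$, and it divides no monomial of $S_T$. Replacing $f^{(T)}$ by $f$ therefore leaves these coefficients unchanged. By absolute convergence, they are the Fourier coefficients that form $Z_m[\Gamma]$. ∎

### B.2. Proof of Lemma B.2

If $\zeta$ is uniform on a real interval of length $\rho$, then
$$\mathbb E|\zeta-t|^{-1/2}\le2\sqrt{2/\rho}\qquad\text{for every }t\in\mathbb C .$$

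For claim 1, we may assume that $a\ne0$ and $E\ge1$. Let $t_1,\dots,t_E$ be the roots of $P$. The inequality between the geometric and arithmetic means gives
$$\mathbb E\,|P(\zeta)/a|^{-1/(2E)}\le\frac1E\sum_j\mathbb E|\zeta-t_j|^{-1/2}\le3\rho^{-1/2}.$$
Markov's inequality yields the claim.

For claim 2, we may assume that $P$ has degree $E'$ with $1\le E'\le E$. Each root satisfies $|\mathrm i-t_j|\le|\zeta-t_j|+2$. Hence
$$\mathbb E\,|P(\mathrm i)/P(\zeta)|^{1/(2E')}\le\frac1{E'}\sum_j\mathbb E\big(1+\sqrt2\,|\zeta-t_j|^{-1/2}\big)\le5 .$$
Apply Markov's inequality and use $\eta^{E'}\ge\eta^E$. ∎

### B.3. Proof of Lemma B.3

Let $\chi$ be a coordinate of one of the maps $\Pi\circ\psi_j$. There are finitely many such functions, and each is real-analytic near $[0,1]^d$. So there is $r_0>0$ such that, for all $r'\le r_0$, each $\chi$ is holomorphic with $|\operatorname{Im}\chi|\le r'/(2r_0)$ on every polydisc of radius $r'$ centered in the cube.

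Put $v=M_\tau^{1/s}$ and $r'=r_0v^{1-s}$. On these polydiscs, $|z_\tau e^{\mathrm iM_\tau\chi}|\le e^{-v/2}$. Cauchy's estimate gives, on the cube,
$$\big|\partial^{\mathbf k}\big(z_\tau e^{\mathrm iM_\tau\chi}\big)\big|\le\mathbf k!\,r_0^{-|\mathbf k|}v^{(s-1)|\mathbf k|}e^{-v/2}\le C^{|\mathbf k|}(\mathbf k!)^se^{-v/4}.$$
Here we used $v^{(s-1)j}e^{-v/4}\le C^j(j!)^{s-1}$ and $|\mathbf k|!\le d^{|\mathbf k|}\mathbf k!$. Since $\sum_\tau\exp(-M_\tau^{1/s}/4)<\infty$, the last $\bar d$ coordinates of $\Gamma\circ\Pi$ satisfy (3). The first $d$ coordinates are analytic. Taking real and imaginary parts shows that $h\in G^s$. ∎

## Appendix C. Proofs of Corollaries 3.4 and 3.5

**Corollary 3.4.** If $g_0\in G^s$, then $g_0+th\in G^s$. So Theorems 3.2 and 3.3 both apply for almost every $t$, which gives the claims about $\mathsf N$ and $\mathsf R$. Inverting $\mathsf N(e^{-L})\asymp\Psi_s(L)$ gives the order of $\log(1/\lambda_j)$.

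The $\varepsilon$-rank of a ball containing $\mathcal X$ lies between $\mathsf R(\varepsilon)$ and the ambient bound of Theorem 3.2. For $C^k$, take the direction $h$ for $s=\infty$ and recall that the ambient bound needs no smoothness. ∎

**Corollary 3.5.** The lower bound on $\varrho$ implies that the kernel exceeds a positive multiple of a Gaussian kernel in the positive semidefinite order. Eigenvalues are monotone in this order, so Theorem 3.3 gives $\mathsf N(\varepsilon)\gtrsim\Psi_s(L)$.

For the upper bound, use the feature map
$$\Phi(z)=\big(\cos\langle\cdot,z\rangle,\ \sin\langle\cdot,z\rangle\big)\in L^2(\varrho)\oplus L^2(\varrho).$$
Its squared norm is $\int\cosh(2\langle\omega,\operatorname{Im}z\rangle)\varrho(\omega)\,\mathrm d\omega$, and it is bounded and holomorphic for $\|\operatorname{Im}z\|<a/4$. For $s<\infty$, Lemma A.1 and Step 1 of Appendix A give $\mathsf R(\varepsilon)\lesssim L^{sd}$. Applied to an affine parametrization of a $D$-dimensional cube containing $\mathcal X$, they give $\mathsf R(\varepsilon)\lesssim L^D$. ∎

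## Appendix D. Proof of Theorem 3.6

Fix $g$ as in Corollary 3.4. Let $q=\mathsf N(n^{-1/4})$, so that $q\asymp\Psi_s(\log n)$. Every $f$ in $V=\operatorname{span}\{\varphi_1,\dots,\varphi_q\}$ satisfies
$$\|f\|_\infty\le\|f\|_{\mathcal H}\le n^{1/8}\|f\|_{L^2(\mu)}. \tag{7}$$

**Step 1: information gain.** The upper bound is the standard low-rank argument (Vakili et al., 2021; Janz et al., 2026). Take $\varepsilon=1/n$ in Theorem 3.2, and let $A'$ and $A''$ be the Gram matrices of $K'$ and $K''$. Then
$$\log\det(I+A'+A'')\le\log\det(I+A')+\operatorname{tr}A''\le\operatorname{rank}K'\cdot\log(1+n)+1 .$$

For the lower bound, note that $K-\sum_{j\le q}\lambda_j\varphi_j\otimes\varphi_j$ is positive semidefinite. For any $q$ points, therefore,
$$\det[K(x_i,x_j)]\ge\lambda_1\cdots\lambda_q\,\big(\det[\varphi_j(x_i)]\big)^2 .$$
By orthonormality, the squared determinant has mean $q!$ under $\mu^{\otimes q}$. Hence some $q$ points of $\mathcal X$ have Gram determinant at least $n^{-q/4}$. Repeat each of them $\lfloor n/q\rfloor$ times. Adding further points cannot decrease the information gain, so
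$$2\gamma_n\ge q\log\big(\lfloor n/q\rfloor\,n^{-1/4}\big)\gtrsim q\log n .$$

**Step 2: regression.** Let $Y_i=f(X_i)+\xi_i$ and
$$\hat f=\sum_{j\le\mathsf N(1/n)}\Big(\frac1n\sum_{i=1}^nY_i\varphi_j(X_i)\Big)\varphi_j .$$
Each coefficient is unbiased with variance at most $2/n$. The omitted part of $f$ has squared $L^2(\mu)$-norm at most $\|f\|_{\mathcal H}^2/n$. So the risk is at most $(2\mathsf N(1/n)+1)/n$.

By (7), for large $n$ the $L^2(\mu)$-ball of radius $\sqrt{q/(8n)}$ in $V$ lies in the unit ball of $\mathcal H$. The Kullback–Leibler divergence between one observation under $f$ and under $0$ is $\|f\|^2_{L^2(\mu)}/2$. Proposition E.1 gives a lower bound of order $q/n$.

**Step 3: regret.** Take $\pi$ and $k$ from Proposition E.2 for the space $V$ on $\mathcal X$. Let $\delta=\frac14\sqrt{q/n}$. For $a\in\operatorname{supp}\pi$, put $f_a=\delta\,k(a,\cdot)/q\in V$. For all $x\in\mathcal X$,
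$$|f_a(x)|\le\delta=f_a(a)\qquad\text{and}\qquad\int f_a(x)^2\,\mathrm d\pi(a)=\frac{\delta^2k(x,x)}{q^2}\le\frac{\delta^2}q .$$
By (7), $\|f_a\|_{\mathcal H}\le1$ for large $n$.

Let $\mathbb P_a$ and $\mathbb P_0$ be the laws of the whole interaction under $f_a$ and under the zero function. Put $Z_a=(n\delta)^{-1}\sum_if_a(x_i)\in[-1,1]$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\frac12\mathbb E_0\sum_if_a(x_i)^2$. By Pinsker's and Jensen's inequalities,
$$\int\mathbb E_aZ_a\,\mathrm d\pi(a)\le\int\Big(\mathbb E_0Z_a+\sqrt{2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_a)}\Big)\mathrm d\pi(a)\le\frac1{\sqrt q}+\delta\sqrt{\frac nq}\le\frac12$$
once $q\ge16$. The regret under $f_a$ equals $n\delta(1-\mathbb E_aZ_a)$. For some $a$, it is therefore at least $\sqrt{nq}/8$.

**Step 4: Gaussian mixtures.** Let $V_0=\{f\in V:\int f\,\mathrm d\mu=0\}$, which has dimension at least $q-1$. Let $\mathsf p_f$ be the density of $((1+f)\mu)*\mathcal N(0,\sigma^2I_D/2)$. Since $\mathsf p_f-\mathsf p_0$ is linear in $f$, the formula
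$$\|f\|_*^2=\int\frac{(\mathsf p_f-\mathsf p_0)^2}{\mathsf p_0}$$
defines a quadratic form on $V_0$. We have $\mathsf p_0\le(\pi\sigma^2)^{-D/2}$ and $\int(\mathsf p_f-\mathsf p_0)^2=(2\pi\sigma^2)^{-D/2}\langle f,\mathcal Tf\rangle_{L^2(\mu)}$. With (7), this gives
$$\|f\|_*^2\ge2^{-D/2}n^{-1/4}\|f\|^2_{L^2(\mu)}\ge2^{-D/2}n^{-1/2}\|f\|_\infty^2 .$$
So $\|\cdot\|_*$ is a Euclidean norm, and for large $n$ its ball of radius $\sqrt{q/(8n)}$ contains only functions with $\|f\|_\infty\le1/2$. On this ball, $\mathsf p_f$ belongs to the model and $\mathsf p_f\le3\mathsf p_0/2$. Consequently,
$$\mathrm{KL}(\mathsf p_f\|\mathsf p_0)\le\|f\|_*^2\qquad\text{and}\qquad\int\big(\sqrt{\mathsf p_f}-\sqrt{\mathsf p_{f'}}\big)^2\ge\frac{\|f-f'\|_*^2}6 .$$
Proposition E.1 completes the proof. ∎

## Appendix E. Tools from statistics

**Proposition E.1 (Fano's method).** *Let $q\ge4$ and $\delta^2=q/(8n)$. Let the laws $\mathsf P_f$ be indexed by the centered ball of radius $\delta$ in a $q$-dimensional Euclidean space, with $\mathrm{KL}(\mathsf P_f\|\mathsf P_0)\le\|f\|^2$. Suppose that the targets of estimation for $f$ and $f'$ are at distance at least $a\|f-f'\|$ in some metric. Then the minimax squared risk from $n$ independent observations is at least $a^2\delta^2/32$.*

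*Proof.* By a volume comparison, the ball contains $2^q$ points at mutual distance at least $\delta/2$. Under the uniform prior on these points, the mutual information is at most $n\delta^2=q/8$. By Fano's inequality, every test errs with probability at least
$$1-\frac{q/8+\log2}{q\log2}\ge\frac12 .$$
When the test that picks the target nearest to an estimate errs, the estimate is at distance at least $a\delta/4$ from the truth. ∎

**Proposition E.2 (Kiefer and Wolfowitz, 1960).** *Let $V$ be a $q$-dimensional space of continuous real functions on a compact set $\mathcal X$. There is a finitely supported probability measure $\pi$ on $\mathcal X$ such that the $L^2(\pi)$ inner product is nondegenerate on $V$, and the corresponding reproducing kernel $k$ satisfies $k(x,x)\le q$ on $\mathcal X$, with equality on the support of $\pi$.*
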